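# The Computational Limits of Sharp Inference in Duration Models with Endogenous Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the nonparametric transformation model with endogenous censoring, existing inference targets an outer set because the sharp identified set appears hard to compute. We prove that the difficulty cannot be avoided, and we measure it. Fix a smooth duration model, such as a Weibull regression, with eight covariate cells, and vary only the censoring mechanism. It is NP-hard to decide whether the sharp set determines the sign of the treatment effect. With unlimited computation, a valid test of no treatment effect detects violations of the model's inequalities of order $n^{-1/2}$. Under the nonuniform exponential time hypothesis, the best order for a polynomial-time test is $(\log n)^{-2}$, up to a factor $\log\log n$, and root-$n$ power costs time $\exp(n^{1/4+o(1)})$. The lower bounds hold even for tests that control size only over mixed proportional hazard models. The upper bounds come from a confidence set that covers the sharp set in finite samples.

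## 1. Introduction

People leave surveys and clinical studies for reasons related to the durations being measured. A researcher who does not wish to model these exits can usually only bound the parameters of interest. Ideally the bounds are sharp, so that they use all the information in the model and the data.

We study this problem in the transformation model

$$Y^*=\Lambda(X'\beta_0+U),\tag{1.1}$$

where $\Lambda$ is an unknown monotone function and $U$ is independent of $X$ with unknown distribution. The accelerated failure time, Cox and mixed proportional hazard (MPH) models are special cases. Sakaguchi (2024) bounds $\beta_0$ under arbitrary censoring using the rank property of Han (1987). He explains why these bounds need not be sharp, and adopts them because feasible inference on the sharp set seems out of reach. This leaves open whether a better characterization, or a different statistical method, would make sharp inference feasible.

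We answer this question with three results.

First, the sharp set is NP-hard to compute (Theorem 2.1). The model is correctly specified, there are two regressors and eight covariate cells, and the law of $(Y^*,X)$ is held fixed. All the difficulty comes from the censoring mechanism.

Second, for any finite covariate support we construct a confidence set with finite-sample coverage (Theorem 3.1). With high probability it excludes every coefficient vector whose best fit violates the model's inequalities by more than a chosen tolerance. The tolerance can be of order $n^{-1/2}$. If it shrinks logarithmically, the set can be computed in polynomial time.

Third, this trade-off between time and accuracy is essentially optimal (Theorem 3.2 and Corollary 3.3). To detect a violation of size $\epsilon$ of the hypothesis of no treatment effect, $O(\epsilon^{-2})$ observations suffice, but the time required is $\exp(\epsilon^{-1/2+o(1)})$. The lower bound assumes the exponential time hypothesis. It covers every test, whether or not it is based on moment inequalities.

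Earlier work on arbitrary censoring obtains tractable bounds from other restrictions. Khan and Tamer (2009) and Khan, Ponomareva and Tamer (2011) study linear quantile models. Szydłowski (2019) derives the sharp set in a parametric MPH model. Willems, Beyhum and Van Keilegom (2025) specify the link function. We know of no earlier computational lower bound for model (1.1) under endogenous censoring.

The paper also relates to work on computational limits. Zaffalon et al. (2024) show that counterfactual bounds are NP-hard in large causal graphs, and Boushehrian et al. (2026) show that sharp instrumental variable bounds admit no polynomial-size family of linear expressions. Berthet and Rigollet (2013), Zhang, Wainwright and Jordan (2014) and, for missing data, Verchand et al. (2026) establish gaps between statistical and computational efficiency as the dimension grows. Here the dimension and the covariate support are fixed, and the gap is between a parametric rate and a logarithmic one.

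Two ideas in the proofs come from computer science. Our reduction adapts the idea behind the hardness of the shortest common supersequence problem (Maier, 1978; Räihä and Ukkonen, 1981). Our algorithm cuts the problem at thin layers, as do algorithms for planar graphs (Lipton and Tarjan, 1980; Baker, 1994).

Section 2 gives the model and the hardness theorem. Section 3 treats inference, and Section 4 concludes. The proofs are in Appendices A to C.

## 2. Model and Identification

### 2.1 Model

A *structure* is a pair $(\Lambda,F_U)$, where $\Lambda:\mathbb R\to(0,\infty)$ is nondecreasing and $F_U$ is the distribution function of an error $U$ independent of $X$. The parameter space is $B=\{\beta:|\beta_1|=1\}$. The censoring time $C\in[0,\infty]$ may depend on $(X,U)$ in any way. We observe $X$, $Y_0=\min\{Y^*,C\}$ and $D=1[Y^*\le C]$, and write $P$ for their joint law.

**Assumption 2.1.** The data are $n$ independent draws from $P$. The support $\mathcal X$ of $X$ is a known set of $K<\infty$ points with rational coordinates.

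The *sharp identified set* $B^*(P)$ consists of those $\beta\in B$ for which some structure and some censoring mechanism generate $P$.

### 2.2 A Criterion for the Sharp Identified Set

Each observation places the latent duration in a set $\mathcal Y$, equal to $\{Y_0\}$ if $D=1$ and to $(Y_0,\infty)$ if $D=0$. A structure that generates $P$ with coefficient $\beta$ must therefore satisfy

$$P(\mathcal Y\subseteq I\mid x)\le \Pr\{\Lambda(x'\beta+U)\in I\}\tag{2.1}$$

for every $x\in\mathcal X$ and every interval $I\subseteq(0,\infty)$. These are the bounds of Peterson (1976) as sharpened by Crowder (1991), written in the random set form of Beresteanu, Molchanov and Molinari (2012). We measure the evidence against $\beta$ by the smallest achievable violation:

$$Q(\beta,P)=\inf_{\Lambda,F_U}\ \sup_{x,I}\ \big[P(\mathcal Y\subseteq I\mid x)-\Pr\{\Lambda(x'\beta+U)\in I\}\big].$$

This criterion is nonnegative and vanishes on $B^*(P)$. Its zero set may also contain values for which (2.1) can be met to any accuracy but not exactly. From the definition,

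$$|Q(\beta,P)-Q(\beta,P')|\le\|P-P'\|\equiv\sup_{x,I}|P(\mathcal Y\subseteq I\mid x)-P'(\mathcal Y\subseteq I\mid x)|.\tag{2.2}$$

Thus $Q$ can be estimated at the root-$n$ rate, uniformly in $\beta$, if computation is free.

### 2.3 Hardness of the Sharp Identified Set

For the lower bounds we fix any latent model of the following kind.

**Assumption 2.2.** $X=(X_1,X_2)$ has support $\{0,h,2h,3h\}\times\{0,1\}$ for a rational $h>0$, and $\beta_0=(1,\theta_0)$ with $\theta_0>3h$. The true transformation $\Lambda_0$ is a continuously differentiable bijection of $\mathbb R$ onto $(0,\infty)$ with positive derivative. The true error has a positive continuous density $f$.

We regard $X_2$ as a treatment indicator. Weibull, log-normal and log-logistic regressions qualify. So does the MPH model in Sakaguchi's numerical examples, restricted to eight of its cells, with $h=0.5$ and $\theta_0=3$.

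Fix a false value $\beta^-=(1,\theta^-)$ with $\theta^-\le0$. The leading case is $\theta^-=0$. Let $\Delta$ be the total variation distance between the laws of $U$ and $U+\theta_0-\theta^-$.

A *3-CNF formula* is a conjunction of clauses. Each clause is a disjunction of one to three literals, and a literal is a Boolean variable or its negation. Deciding whether such a formula can be satisfied is the NP-complete problem 3-SAT.

**Theorem 2.1.** *Let Assumption 2.2 hold and let $\eta>0$. There is a constant $c>0$ with the following property. For each 3-CNF formula $\varphi$ with $N$ variables and $m\ge2$ clauses, the fixed latent model can be censored so that the observed law $P_\varphi$ satisfies:*

*(a) The censoring rate is at most $\Delta+\eta$ in every cell.*

*(b) If $\varphi$ is satisfiable, then $\beta^-\in B^*(P_\varphi)$.*

*(c) If $\varphi$ is unsatisfiable, then $Q(\beta,P_\varphi)\ge c/(mN)$ for every $\beta\in B$ with $\beta_2\le0$.*

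*(d) $P_\varphi$ depends on $\varphi$ only through $7mN$ components of equal mass in each treated cell. Each is a point mass or a uniform distribution, and their list can be computed in polynomial time.*

Given this list, it is NP-hard to decide whether the data identify the sign of the treatment effect. Since $\theta^-$ is arbitrary, it is also NP-hard to approximate the sharp lower bound on that effect within any fixed additive error.

The idea is as follows. Two cells with adjacent values of $X_1$ trace the curve $t\mapsto(F_U(t-h),F_U(t))$, at a speed set by the unknown $\Lambda$. A staircase curve is a word in two letters, one for each direction. Censoring deletes letters, so the observed failures spell a subsequence of that word. Two cells without censoring can force the curve to be periodic. A single word must then contain everything observed in the different periods. We let this word encode a truth assignment and let each period check one clause.

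**Remark 2.1.** For $\theta^-=0$, the censoring rate in (a) is essentially within a factor of two of the least possible. Let $A$ be the set of durations at which the true density in cell $(0,0)$ exceeds that in cell $(0,1)$. If both cells have censoring rates below $\Delta/2$, then
$$P(D=1,Y_0\in A\mid 0,0)+P(D=1,Y_0\notin A\mid 0,1)>1,$$
which already rules out a zero effect. Note also that $\Delta$ is small when the error is dispersed relative to the treatment effect.

## 3. Inference

### 3.1 Confidence Set

Fix a level $\alpha\in(0,1)$ and an integer $M\ge2$. Let $\hat P$ be the empirical distribution and $n_*$ the smallest cell count. If $n_*<2M^2\log(2K/\alpha)$, set $\widehat{CS}_M=B$.

Otherwise, collect the positive values among the sample $i/M$-quantiles of $Y_0$, for $1\le i<M$ and all cells. These points and the open intervals they determine partition $(0,\infty)$ into *blocks* $I_1<\dots<I_J$, with $J\le2KM$. In every cell, each open block contains at most a fraction $1/M$ of the observations.

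Call $\beta$ *feasible* if there are reals $q_1,\dots,q_M$ and a nondecreasing $\Lambda$ such that

$$\#\{i:\Lambda(x'\beta+q_i)\in I\}\ \ge\ M\hat P(\mathcal Y\subseteq I\mid x)-3\tag{3.1}$$

for every $x$ and every interval $I$ that is a union of blocks. Let $\widehat{CS}_M$ be the set of feasible $\beta\in B$.

### 3.2 Size, Power and Computing Time

Algorithms may be randomized. In one step, an algorithm may compare two observed durations or read the next binary digit of one. Constants in running times may depend on $\mathcal X$.

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(a) For every $n$ and $P$, with probability at least $1-\alpha$, $\widehat{CS}_M$ contains $\{\beta:Q(\beta,P)=0\}$, and hence $B^*(P)$.*

*(b) Condition on covariates with $n_*\ge2M^2\log(2K/\alpha)$. With probability at least $1-2K\exp\{-n_*/(2M^2)\}$, every $\beta\in\widehat{CS}_M$ has $Q(\beta,P)\le6/M$.*

*(c) $\widehat{CS}_M$ is a union of $e^{O(M)}$ convex sets, each the projection of an explicit system of linear equations and inequalities. These systems can be listed in time $n^{O(1)}+e^{O(M)}$.*

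*(d) For each fixed $\beta$ with rational entries, whether $\beta\in\widehat{CS}_M$ can be decided in time $n^{O(1)}+\exp\{O(\sqrt{M\log M})\}$. The constant in the exponent depends on $\beta$.*

With $M=\lceil\log n\rceil$, the whole confidence set is computed in polynomial time. It excludes every fixed $\beta$ with $Q(\beta,P)>0$ with probability tending to one.

### 3.3 A Lower Bound for All Tests

We use two standard conjectures. The first, $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, says that 3-SAT has no Boolean circuits of polynomial size. The second is the nonuniform *exponential time hypothesis* (ETH): for some $a>0$, 3-SAT with $N$ variables has no circuits of size $O(2^{aN})$.

Let $\mathcal P_0$ be the set of observed laws obtained by censoring the fixed model of Assumption 2.2. Let $\mathcal P^-$ be the set obtained, with the same covariate distribution, by censoring an MPH model with hazard $\lambda(y)\exp(-x'\beta^-/\sigma)\nu$. Here the baseline hazard $\lambda$ and the scale $\sigma>0$ are arbitrary, and the frailty $\nu$ is independent of $X$ and bounded away from zero and infinity. Every $P\in\mathcal P^-$ has $\beta^-\in B^*(P)$.

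We say that tests $\phi_n$ *detect violations of size* $\epsilon_n>0$ if

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P^-}E_P\phi_n\ <\ \liminf_{n\to\infty}\ \inf_{P\in\mathcal P_0:\,Q(\beta^-,P)\ge\epsilon_n}E_P\phi_n.\tag{3.2}$$

This asks only that power exceed size, with size computed over MPH models and power at a single latent model.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. Suppose that tests $\phi_n$ satisfy (3.2) and run in at most $t_n$ steps, where $n\le t_n$ and $t_{n+1}\le t_n^2$ for large $n$.*

*(a) If $t_n$ is polynomial in $n$ and $\epsilon_n=O(n^{-\gamma})$ for some $\gamma>0$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*(b) If $\log t_n=o(\epsilon_n^{-1/2})$, then ETH is false.*

A confidence interval for the treatment effect defines a test, so the theorem applies to confidence intervals as well.

**Corollary 3.3.** *Let Assumptions 2.1 and 2.2 and ETH hold, and take $\beta^-=(1,0)$.*

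*(a) A polynomial-time test of level $\alpha$ detects violations of size $6\log\log n/(\log n)^2$. No polynomial-time test detects violations of size $o((\log n)^{-2})$.*

*(b) For a large enough constant $A$, a test of level $\alpha$ detects violations of size $An^{-1/2}$ in time $\exp\{O(n^{1/4}\sqrt{\log n})\}$. No test does so in time $\exp\{o(n^{1/4})\}$.*

## 4. Concluding Remarks

Under standard complexity assumptions, a polynomial-time method for model (1.1) with arbitrary censoring must leave some identifying information unused, or recover it only at a logarithmic rate in the worst case. This gives a formal reason to work with outer sets such as Sakaguchi's.

The results have limits. The hard censoring mechanisms oscillate rapidly over time, so the lower bounds do not exclude fast methods for particular data sets or for restricted censoring mechanisms. Our algorithms establish rates and require finite covariate support; we do not claim that they are practical. Finally, the exponent in Corollary 3.3(a) is exact for testing a given rational coefficient. For computing the whole confidence set, our results place the polynomial-time rate between $(\log n)^{-2}$ and $(\log n)^{-1}$.

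# Appendix

## A. Proof of Theorem 2.1

Rescale the latent index so that $h=1$. The cells are then $(v,0)$ and $(v,1)$ for $v=0,1,2,3$. Let $F$ be the distribution function of $f$, and put $\delta=\theta_0-\theta^-$. Fix $u_0\in\mathbb R$ and let $p=F(u_0)$. Since $\theta_0>3$, there are dyadic rationals with

$$\Lambda_0(u_0+3)<\tau<\tau'<\Lambda_0(u_0+\theta_0).$$

Call $[\tau,\tau']$ the *window*. Choose $0<\kappa<\min\{\eta,1-p\}$ so small that the true density of $Y^*$ in each treated cell is at least $15\kappa/(\tau'-\tau)$ on the window. Define $u_1$ by $F(u_1)=p+\kappa$. None of these constants depends on $\varphi$.

### A.1 The observed distribution

Put $\ell=7N$, and call $\omega=\kappa/(m\ell)$ one *unit* of probability. Let the variables of $\varphi$ be $z_0,\dots,z_{N-1}$. Give the literal $z_i$ the *position* $4i+1$, and its negation the position $4i+3$. If clause $j\in\{0,\dots,m-1\}$ has literals at positions $s_1<\dots<s_r$, define the word

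$$\mathsf c_j=\mathsf a^{s_1}\,\mathsf b\,\mathsf a^{s_2-s_1-1}\,\mathsf b\cdots\mathsf a^{s_r-s_{r-1}-1}\,\mathsf b\,\mathsf a^{4N-s_r}.$$

Divide the window into consecutive *stages* $k=0,\dots,3m+1$, and each stage into consecutive *segments*. A stage with $k\equiv0$ or $1\pmod 3$ has a short segment followed by a long segment for each variable in turn. Stage $3j+2$ has a single segment. Each segment carries a word and a budget for each letter:

| Stage | Segment | Word | Budget of $\mathsf a$ | Budget of $\mathsf b$ |
|---|---|---|---|---|
| $k\equiv0$ or $1$ | short | $\mathsf b$ | $0$ | $1$ |
| $k\equiv0$ | long | $\mathsf{aabaa}$ | $4$ | $2$ |
| $k\equiv1$ | long | $\mathsf{bab}$ | $4$ | $2$ |
| $k=3j+2$ | single | $\mathsf c_j$ | $4N$ | $3N$ |

Inside each segment, place one interval, called a *slot*, for each letter of its word, in order. Leave gaps between slots and at both ends of the segment. There are at most $47mN$ slots and gaps in total. We can therefore use dyadic endpoints and a common slot length that is a power of two and at least $(\tau'-\tau)/(100mN)$.

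In stage $k$, treated cell $v$ *reads* $\mathsf a$ if $k-v\in\{0,3,\dots,3m-3\}$. It reads $\mathsf b$ if $k-v\in\{1,4,\dots,3m-2\}$. Otherwise it reads nothing.

**Inside the window**, only treated cells have observations. Suppose a cell reads a letter in some stage. In each segment of that stage, the cell has one unit of observed failures spread uniformly over each slot carrying that letter. The remaining units of that letter's budget are censored at the left endpoint of the segment. Each treated cell thus has $m\ell$ units, of total mass $\kappa$. Cells $0$ and $3$ have no censoring in the window.

**Outside the window**, the observed failures in cell $x$ have the law of $\Lambda_0(x'\beta_0+u)$, where $u$ has subdensity

$$\begin{aligned}
&f(u)\,1[u\le u_0]+\min\{f(u),f(u-\delta)\}\,1[u>u_1+\delta]&&\text{if }x_2=0,\\
&\min\{f(u),f(u+\delta)\}\,1[u\le u_0-\delta]+f(u)\,1[u>u_1]&&\text{if }x_2=1.
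\end{aligned}\tag{A.1}$$

By the choice of $\tau$ and $\tau'$, none of these failures lies in the window. All remaining mass is censored at time zero. This defines $P_\varphi$ and gives part (d).

### A.2 The fixed latent model generates $P_\varphi$

Both subdensities in (A.1) are at most $f$, so they arise by observing each spell with a probability that depends on $(X,U)$. The density of observed failures in the window is at most $15\kappa/(\tau'-\tau)$, so it arises in the same way from the treated spells that end there. Those spells have $u_0-\delta<U\le u_0$ and are not used in (A.1).

Treated spells with $u_0<U\le u_1$ have mass $\kappa$ and end after $\tau'$. They supply the observations censored in the window. Every spell not yet used is censored at zero.

By (A.1), each cell's censoring rate is at most $\kappa+\int[f(u)-f(u\pm\delta)]_+\,du=\kappa+\Delta$. This proves part (a).

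### A.3 Satisfiable formulas

Take a satisfying assignment. Put $W_i=\mathsf{ababaa}$ if $z_i$ is true and $W_i=\mathsf{aababa}$ otherwise. Let $W=\mathsf bW_0\,\mathsf bW_1\cdots\mathsf bW_{N-1}$, which has length $\ell$. Define the *level* of an occurrence of $\mathsf b$ as the number of $\mathsf a$'s before it. Then $W$ has a $\mathsf b$ at each even level $0,2,\dots,4N-2$ and at the position of each true literal.

Associate the short and long segments of variable $i$ with the factors $\mathsf b$ and $W_i$, and each clause segment with all of $W$. The letter counts of these factors equal the budgets.

Each segment's word is a subsequence of its factor. This is immediate except for $\mathsf c_j$. Suppose that the literal at position $s_e$ is true. Match the $d$th $\mathsf b$ of $\mathsf c_j$ to level $s_d+1$ if $d<e$, to level $s_e$ if $d=e$, and to level $s_d-1$ if $d>e$. The first level is at least $s_1$, consecutive levels differ by at least $s_{d+1}-s_d-1$, and the last is at most $s_r$. So the $\mathsf a$'s can be matched too.

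Split each interval $[k,k+1]$ into $\ell$ equal pieces, labelled by the letters of $W$. Let $\tilde U$ be uniform on the middle thirds of the $\mathsf a$-pieces of $[3j,3j+1]$ and of the $\mathsf b$-pieces of $[3j+1,3j+2]$, for $0\le j<m$. Then $v+\tilde U$ puts mass $1/(m\ell)$ on a piece of $[k,k+1]$ exactly when cell $v$ reads that piece's letter in stage $k$.

Choose an increasing piecewise linear bijection $\tilde\Lambda:[0,3m+2]\to[\tau,\tau']$ that maps:

- $[k,k+1]$ onto stage $k$;
- the pieces of each factor onto the corresponding segment;
- the middle third of each matched piece affinely onto its slot.

The gaps make this possible. Observe $\tilde\Lambda(v+\tilde U)$ when it comes from a matched piece. Otherwise censor it at the left endpoint of its segment, which it strictly exceeds. Scaled by $\kappa$, this is the window part of $P_\varphi$.

To add the outside part, choose $R>u_0+3-\theta^-$ and $R'>R+3m+2-u_1$. With $\tilde U$ independent of $(X,U)$, define

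$$U^-=\begin{cases}U,&U\le u_0,\\ R+\tilde U,&u_0<U\le u_1,\\ R'+U,&U>u_1,\end{cases}\qquad
\Lambda^-(t)=\begin{cases}\Lambda_0(t),&t\le u_0+3,\\ \tilde\Lambda(t-R-\theta^-),&0\le t-R-\theta^-\le3m+2,\\ \Lambda_0(t-R'+\delta),&t\ge u_1+R'+\theta^-,\end{cases}$$

and interpolate $\Lambda^-$ linearly on the two remaining intervals. It is an increasing bijection onto $(0,\infty)$ with a locally Lipschitz inverse.

Consider the duration $\Lambda^-(x'\beta^-+U^-)$.

- If $U\le u_0$, it is $\Lambda_0(v+U)$ for controls and $\Lambda_0(v+\theta_0+U-\delta)$ for the treated.
- If $U>u_1$, it is $\Lambda_0(v+U+\delta)$ for controls and $\Lambda_0(v+\theta_0+U)$ for the treated.
- If $u_0<U\le u_1$, it is $\tilde\Lambda(v+\tilde U)$ for the treated.

The laws in the first two cases dominate those specified by (A.1), and the third case gives the window part. Censoring all excess mass at zero yields $P_\varphi$. This proves part (b).

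### A.4 Unsatisfiable formulas

Put $\varepsilon=1/12$. Suppose that $\beta_2\le0$ and that some structure $(\Lambda,F_U)$ violates (2.1) by at most $\varepsilon\omega$. We show that $\varphi$ is satisfiable. This gives part (c) with $c=\kappa/84$. In this subsection $U$ has distribution $F_U$.

**Step 1: bounds in the window.** For $y\in[\tau,\tau']$, let

$$g_v(y)=\big[\Pr\{\Lambda(\beta_1v+\beta_2+U)\le y\}-p\big]/\omega .$$

Let $L_v(y)$ be the number of units of observed failures in treated cell $v$ during $(\tau,y]$. If $y$ is the right endpoint of a segment, let $H_v(y)$ be the total budget read by cell $v$ in the segments ending by $y$.

Control cell $(v,0)$ has observed failures of mass $p$ before $\tau$. Since $\beta_2\le0$, the treated fail stochastically no later than the controls. Applying (2.1) to $(0,\tau]$ for controls, and to $(y,y']$ and $(y,\infty)$ for the treated, gives

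$$g_v(\tau)\ge-\varepsilon,\qquad g_v(y')-g_v(y)\ge L_v(y')-L_v(y)-\varepsilon,\qquad g_v(y)\le H_v(y)+\varepsilon.\tag{A.2}$$

The second inequality holds for all $y\le y'$ in the window, and the third at right endpoints of segments. For $v\in\{0,3\}$ we have $L_v(\tau')=H_v(\tau')$. Using (A.2) on $(\tau,y]$ and on $(y,\tau']$ gives

$$|g_v(y)-L_v(y)|\le2\varepsilon\qquad(v=0,3).\tag{A.3}$$

At the start of stage 3, $L_0=\ell$ and $L_3=0$. Hence $g_0>g_3$ there, which forces $\beta_1=1$.

**Step 2: a nearly periodic curve.** For a lower half-line $S$, which may be open, closed, empty or all of $\mathbb R$, put $\Phi(S)=[\Pr(U\in S)-p]/\omega$. Lower half-lines are nested, so

$$\Gamma=\{(\Phi(S-1),\Phi(S)):S\text{ a lower half-line}\}$$

is totally ordered in the coordinatewise order. With $S_y=\{u:\Lambda(\beta_2+u)\le y\}$ we have $g_v(y)=\Phi(S_y-v)$. Thus $(g_{v+1}(y),g_v(y))\in\Gamma$ for $v=0,1,2$.

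Cells $0$ and $3$ read the same letters in stages $3,\dots,3m-2$. So for each $w\in[0,(m-1)\ell]$ there is a $y$ with $L_3(y)=w$ and $L_0(y)=w+\ell$. Comparing $S$ with $S_y-3$ and using (A.3) gives

$$\begin{aligned}\Phi(S)>w+2\varepsilon&\ \Longrightarrow\ \Phi(S+3)\ge w+\ell-2\varepsilon,\\ \Phi(S)<w-2\varepsilon&\ \Longrightarrow\ \Phi(S+3)\le w+\ell+2\varepsilon.\end{aligned}\tag{A.4}$$

**Step 3: two states for each variable.** Fix a variable $i$ and a *period* $j\in\{0,\dots,m-1\}$. Use coordinates $(\xi,\zeta)$ with origin $(j\ell+4i,\ j\ell+4N+3i)$. By (A.2) and (A.3), the segments of variable $i$ give the following points $A_d=(\xi_d,\zeta_d)$ of $\Gamma$.

In stage $3j+3$, cell 3 reads $\mathsf a$ and cell 2 reads $\mathsf b$. Evaluate $(g_3,g_2)$.

- The two ends of the $\mathsf b$-slot of $\mathsf{aabaa}$ give $A_1\le A_2$, with $\xi_1,\xi_2\in[2-2\varepsilon,2+2\varepsilon]$ and $\zeta_2-\zeta_1\ge1-\varepsilon$.
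- The right end of the long segment gives $A_5$, with $\xi_5\ge4-2\varepsilon$ and $\zeta_5\le3+\varepsilon$.

In stage $3j+1$, cell 1 reads $\mathsf a$ and cell 0 reads $\mathsf b$. Evaluate $(g_1,g_0)$.

- The right end of the short segment gives $A_0$, with $\xi_0\le\varepsilon$ and $\zeta_0\ge1-2\varepsilon$.
- The two ends of the $\mathsf a$-slot of $\mathsf{bab}$ give $A_3\le A_4$, with $\zeta_3,\zeta_4\in[2-2\varepsilon,2+2\varepsilon]$ and $\xi_4-\xi_3\ge1-\varepsilon$.

Call the variable *low* in period $j$ if $A_1\le A_3$, and *high* otherwise.

If it is low, then $\xi_4\ge3-3\varepsilon>\xi_2$, so $A_2\le A_4$. Hence

$$\xi_1\ge2-2\varepsilon,\qquad\zeta_1\le1+3\varepsilon.\tag{A.5}$$

If it is high, then $A_3\le A_1$. Thus $\zeta_2\ge3-3\varepsilon>\zeta_4$, so $A_4\le A_2$. Hence

$$\xi_3\le1+3\varepsilon,\qquad\zeta_3\ge2-2\varepsilon.\tag{A.6}$$

**Step 4: the state is the same in all periods.** Let $j\le m-2$. Our choice of $\varepsilon$ gives $1+3\varepsilon<\frac32-2\varepsilon$ and $\frac32+2\varepsilon<2-2\varepsilon$. We apply (A.4) to each coordinate of a point of $\Gamma$, with $w$ equal to that coordinate of the origin plus $\frac32$.

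If the variable is low in period $j$, then (A.5) and (A.4) give a point of $\Gamma$ with $\xi\ge\frac32-2\varepsilon$ and $\zeta\le\frac32+2\varepsilon$ in the coordinates of period $j+1$. This point is not comparable with any point satisfying (A.6). So the variable is low in period $j+1$.

If it is high in period $j$, then (A.6) and (A.4) give a point with $\xi\le\frac32+2\varepsilon$ and $\zeta\ge\frac32-2\varepsilon$ in period $j+1$. This excludes (A.5), so the variable stays high.

Set $z_i$ to true exactly when variable $i$ is high.

**Step 5: the curve is nearly flat at false literals.** If variable $i$ is low, any point of $\Gamma$ with $2\varepsilon<\xi<2-2\varepsilon$ lies between $A_0$ and $A_1$, so $1-2\varepsilon\le\zeta\le1+3\varepsilon$. If it is high, any point with $2+2\varepsilon<\xi<4-2\varepsilon$ lies between $A_2$ and $A_5$, so $3-3\varepsilon\le\zeta\le3+\varepsilon$. In the original coordinates this gives the following fact.

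> (F) Let $s$ be the position of a false literal and let $j$ be any period. Two points of $\Gamma$ whose first coordinates lie in $j\ell+(s-1+2\varepsilon,\ s+1-2\varepsilon)$ have second coordinates within $5\varepsilon$ of each other.

**Step 6: every clause is satisfied.** Suppose all literals of clause $j$ are false. In stage $3j+2$, cell 2 reads $\mathsf a$ and cell 1 reads $\mathsf b$. Write $\xi(y)=g_2(y)-j\ell$.

At the start of the stage, $g_2\ge g_3$ and $L_3=j\ell$, so $\xi\ge-2\varepsilon$. By (A.2), $\xi\ge s_1-3\varepsilon$ at the start of the first $\mathsf b$-slot. Across that slot $g_1$ rises by at least $1-\varepsilon>5\varepsilon$. By (F), $\xi\ge s_1+1-2\varepsilon$ at the end of the slot.

The next run of $\mathsf a$'s gives $\xi\ge s_2-3\varepsilon$, and the argument repeats. After the last $\mathsf b$-slot, $\xi\ge s_r+1-2\varepsilon$. At the end of the stage, therefore, $\xi\ge4N+1-3\varepsilon$. But $H_2=j\ell+4N$ there, so (A.2) gives $\xi\le4N+\varepsilon$, a contradiction. Hence the assignment satisfies $\varphi$. ∎

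## B. Proof of Theorem 3.1

If $n_*<2M^2\log(2K/\alpha)$, then $\widehat{CS}_M=B$ and there is nothing to prove. Assume otherwise.

**Lemma B.1.** *If $Q(\beta,\hat P)\le1/M$, then $\beta$ is feasible. If $\beta$ is feasible, then $Q(\beta,\hat P)\le5/M$.*

*Proof.* For the first claim, take a structure with violation at most $2/M$, and let $q_i$ be the $(i-\frac12)/M$-quantile of $F_U$. The uniform law on the $q_i$ differs from $F_U$ by at most $1/M$ on any interval. Since $\{u:\Lambda(x'\beta+u)\in I\}$ is an interval, (3.1) follows.

For the second claim, let $U$ be uniform on the $q_i$. Given an interval $I$, let $I^\circ$ be the union of the blocks contained in it. If $\mathcal Y\subseteq I$ but $\mathcal Y\not\subseteq I^\circ$, then $Y_0$ lies in one of at most two open blocks that meet $I$ without being contained in it. Hence $\hat P(\mathcal Y\subseteq I\mid x)\le\hat P(\mathcal Y\subseteq I^\circ\mid x)+2/M$. Now apply (3.1) to $I^\circ$. ∎

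**Parts (a) and (b).** Let $Z=(2D-1)Y_0$. Each event $\{\mathcal Y\subseteq I\}$ says that $Z$ lies in an interval or in the complement of one. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function from $n'$ draws has uniform error above $t$ with probability at most $2e^{-2n't^2}$. Conditionally on the covariates, therefore,

$$\Pr(\|\hat P-P\|>1/M)\le2K\exp\{-n_*/(2M^2)\}\le\alpha .$$

Outside this event, (2.2) and Lemma B.1 give both inclusions.

**Patterns.** A solution of (3.1) remains one after any small enough perturbation of the $q_i$, provided we first make $\Lambda$ constant near each point $x'\beta+q_i$. So we may take $q_1<\dots<q_M$.

List the distinct points $x'\beta+q_i$ in increasing order, and replace each by the set of cells $x$ that produce it. We call the resulting word the *pattern*. Each cell occurs in it exactly $M$ times. Choosing $\Lambda$ amounts to cutting the pattern into $J$ consecutive, possibly empty, pieces, one for each block. Call a pattern *admissible* if some cutting satisfies (3.1).

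**Lemma B.2.** *The admissible patterns are the words accepted by a nondeterministic finite automaton with $M^{O(K)}$ states, which can be built in time polynomial in $n$ and $M$.*

*Proof.* Let $c_x(j)$ count the occurrences of $x$ in the first $j$ pieces. Put
$$e_x(j)=c_x(j)-M\hat P(D=1,\ Y_0\in I_1\cup\dots\cup I_j\mid x).$$
A bounded interval can contain $\mathcal Y$ only if $D=1$. For bounded intervals, (3.1) thus says that $e_x(j)\ge\max_{0\le j'<j}e_x(j')-3$ for $1\le j<J$. For the unbounded interval $I_{j+1}\cup\dots\cup I_J$, the left side of (3.1) is $M-c_x(j)$.

The automaton stores the index of the current piece and the $K$ current counts. For each $x$ it also stores a pair $(j',c_x(j'))$ attaining the running maximum of $e_x$. It guesses where each piece ends and checks the two conditions there. It accepts if it finishes in piece $J$ with all counts equal to $M$. ∎

**Part (c).** There are at most $(2K)^{KM}$ patterns, and each is checked by Lemma B.2. The $i$th occurrence of $x$ in a pattern stands for $x'\beta+q_i$. So the pairs $(\beta,q)$ with a given pattern and a given sign of $\beta_1$ solve a system of linear equations and strict inequalities. The confidence set is the union of the projections of these systems over admissible patterns.

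**Part (d).** After an increasing affine change of the index, the values $v_x=x'\beta$ lie in $\{0,\dots,V\}$ for a fixed integer $V\ge1$. By perturbation, the $q_i$ have distinct nonzero fractional parts. Let $\pi$ be the word listing the integer parts of the $q_i$ in increasing order of their fractional parts. Every word of length $M$ over the integers arises in this way. Write $\pi[a,b]$ for the subword formed by the letters in $[a,b]$.

Let $w_k(\pi)$ be obtained from $\pi$ by replacing each letter $k'$ with the set $\{x:v_x=k-k'\}$ and deleting empty sets. This is the part of the pattern lying in $(k,k+1)$, and it depends only on $\pi[k-V,k]$. We must decide whether the automaton accepts the concatenation of the $w_k(\pi)$ for some $\pi$. Acceptance itself forces $\pi$ to have length $M$.

Put $T=\lceil\sqrt{M\log M}\rceil$. Call $k$ *light* if $\pi[k-V,k-1]$ has length at most $T$. Each letter of $\pi$ is counted for $V$ values of $k$, so at most $VM/T$ integers are not light. Consecutive light integers therefore differ by at most $r^*=\lfloor VM/T\rfloor+1$.

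Form a directed graph whose nodes are pairs $(s,\rho)$, where $s$ is a state of the automaton and $\rho$ is a word of length at most $T$ over $\{-V,\dots,-1\}$. Draw an arc from $(s,\rho)$ to $(s',\rho')$ if there are $1\le r\le r^*$ and a word $\psi$ over $\{-V,\dots,r-1\}$ such that:

1. $\psi[-V,-1]=\rho$;
2. $\psi[r-V,r-1]$ is $\rho'$ with $r$ added to each letter;
3. the word $w_0(\psi)\cdots w_{r-1}(\psi)$ can take the automaton from $s$ to $s'$.

We claim that $\beta$ is feasible if and only if a path leads from the initial state to an accepting state, each paired with the empty word.

Given an accepted $\pi$, cutting at consecutive light integers produces such a path. For the converse, note that two words which agree on the letters common to their alphabets can be merged into one word that restricts to each: between successive common letters, insert the other letters of both words. Shift the words $\psi$ along a path and merge them one at a time. At a cut $k$ the common alphabet is $[k-V,k-1]$, where the words agree by conditions 1 and 2. Merging preserves each $w_k$, since $w_k$ depends only on the letters in $[k-V,k]$. The empty words at the two ends ensure that all other $w_k$ are empty. The merged word is therefore accepted, which proves the claim.

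Let $S=M^{O(K)}$ be the number of states. The graph has at most $S(V+1)^T$ nodes. To test an arc, enumerate $r$ and the $r-1$ intermediate states. Then generate $\psi$ letter by letter, running $r$ copies of the automaton in parallel and keeping one pointer into each of $\rho$ and $\rho'$. This is a reachability problem on at most $S^r(T+1)^2$ configurations. The total time is

$$(V+1)^{O(T)}S^{O(r^*)}=\exp\{O(\sqrt{M\log M})\}.\qquad∎$$

## C. Proofs of Theorem 3.2 and Corollary 3.3

**Lemma C.1.** *If $\varphi$ is satisfiable, then $E_{P_\varphi}\phi_n\le\sup_{P\in\mathcal P^-}E_P\phi_n$ for every $n$ and every test $\phi_n$.*

*Proof.* Take $(\Lambda^-,U^-)$ from Section A.3, and let $T^-$ be the inverse of $\Lambda^-$. Let $U_\sigma$ have the law of $U^-$ conditioned on $[-1/\sigma,1/\sigma]$, and let $E$ be an independent unit exponential variable. Given $(x,U_\sigma)$, the duration $\Lambda^-(x'\beta^-+U_\sigma+\sigma\log E)$ has integrated hazard

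$$e^{T^-(y)/\sigma}\,e^{-x'\beta^-/\sigma}\,e^{-U_\sigma/\sigma}.$$

This is an MPH model whose frailty is bounded away from zero and infinity. Since $U^-$ has a density, $U_\sigma+\sigma\log E$ converges to $U^-$ in total variation as $\sigma\to0$. Keep the conditional law of $C$ given the covariates and the error fixed. The observed laws then belong to $\mathcal P^-$ and converge to $P_\varphi$ in total variation, as do their $n$-fold products. ∎

**Lemma C.2.** *Under the conditions of Theorem 3.2 there is an $n_0$ with the following property. If $n\ge n_0$ and $\epsilon_n\le c/(mN)$, then satisfiability of 3-CNF formulas with $N$ variables and $m\ge2$ clauses is decided by a circuit of size polynomial in $m$, $N$ and $t_n$.*

*Proof.* By (3.2), Theorem 2.1(c) and Lemma C.1, there are constants $a_1<a_2$ and $n_0$ such that, for such $n$, $E_{P_\varphi}\phi_n\le a_1$ if $\varphi$ is satisfiable and $E_{P_\varphi}\phi_n\ge a_2$ if it is not.

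A draw from $P_\varphi$ can be generated from:

- a cell, and an indicator of whether the draw falls in the window;
- a draw from the part of the law outside the window;
- a uniform index in $\{1,\dots,7mN\}$, which selects a component in the window;
- a uniform variable on $(0,1)$, which gives the location within a slot.

The joint law of these variables does not depend on $\varphi$. Form a *seed* from $n$ copies of them and the test's own random bits. For the real variables, record only their ranks, their first $t_n+O(\log mN)$ digits, and the side of the window on which each outside draw lies. From $\varphi$ and the seed we can answer every comparison and digit query of the test, and so run it in time polynomial in $m$, $N$ and $t_n$.

We now use Adleman's (1978) argument. There are at most $(2N+1)^{3m}$ formulas. Run the test on $O(m\log(2N+1))$ independent seeds and compare the rejection frequency with $(a_1+a_2)/2$. By Hoeffding's inequality and a union bound, some choice of seeds gives the right answer for every formula. Hard-wire those seeds into the circuit. ∎

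**Proof of Theorem 3.2.** For (a), we may assume $m=(2N+1)^3$, after deleting or repeating duplicate clauses. Some $n$ polynomial in $N$ then meets the conditions of Lemma C.2, so 3-SAT has circuits of polynomial size.

For (b), we use the sparsification lemma of Impagliazzo, Paturi and Zane (2001). For each $a>0$ there is an integer $C_a$ with the following property. In time $2^{aN}N^{O(1)}$, any 3-CNF formula with $N$ variables can be rewritten as a disjunction of at most $2^{aN}$ such formulas, each with at most $C_aN$ clauses.

Take $m=C_aN$, repeating clauses if needed. Since $t_n\ge n$, the hypothesis implies $\epsilon_n\to0$. Let $n=n(N)$ be the least $n\ge n_0$ with $\epsilon_n\le c/(mN)$. Then $n(N)\to\infty$, and $\epsilon_{n-1}>c/(C_aN^2)$ for large $N$. Hence

$$\log t_n\le2\log t_{n-1}=o(\epsilon_{n-1}^{-1/2})=o(N).$$

Lemma C.2 gives circuits of size $2^{o(N)}$ for formulas with $m$ clauses. Combined with sparsification, these decide 3-SAT with circuits of size $2^{O(a)N+o(N)}$. Since $a>0$ is arbitrary, ETH is false. ∎

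**Proof of Corollary 3.3.** The impossibility statements follow from Theorem 3.2(b), after enlarging the time bound so that it meets the growth conditions.

For the positive statements, reject when $\beta^-\notin\widehat{CS}_M$. This test has level $\alpha$ by Theorem 3.1(a). Let $p_*$ be the smallest cell probability. Then $n_*\ge np_*/2$ with probability tending to one.

In (a), take $M=\lfloor(\log n)^2/\log\log n\rfloor+1$. The power tends to one by Theorem 3.1(b), and the running time is polynomial by Theorem 3.1(d).

In (b), take $M=\lfloor6\sqrt n/A\rfloor+1$. For large $A$, the limiting power is at least $1-2K\exp(-p_*A^2/144)>\alpha$. Theorem 3.1(d) gives the running time. ∎
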